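# The Price of Privacy in Federated Learning with Model Splitting and Hidden Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) with differential privacy (DP) usually perturbs every update. For $T$ rounds, dimension $d$ and sensitivity $s$, composition calls for perturbations of norm about $s\sqrt{Td}/\epsilon$. Correlated noise, hidden iterates and model splitting are all meant to lower this cost. We determine how far they can lower it in the worst case. Suppose that only a $k$-bit public submodel of the last iterate is released, and that a trusted party may choose the perturbations in any way. We prove that, for $T\ge2$, the smallest possible perturbation is
$$\widetilde\Theta\Big(\frac s\epsilon\min\{k,\sqrt{Td}\}\Big).$$
The lower bound holds even if only $d$ bits are carried between rounds and $\delta$ is as large as $\epsilon/10$. Under concentrated DP it is tight up to constants when $T\le d^{0.99}$. Hence the better of two classical methods, independent Gaussian noise and the exponential mechanism, is essentially optimal. For plain averages of clipped client updates, we prove the same bound when there are enough clients and the server may store past aggregates.

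## I. Introduction

FL trains a model on data that remain with the clients, while a parameter server (PS) combines their updates. The trained model can reveal individual records, so the updates are commonly perturbed to ensure DP [2], [3]. The standard analysis pays for every coordinate of every round. Each perturbation then has norm of order $s\sqrt{Td}/\epsilon$, which is large for big models and long training runs.

This analysis looks wasteful. It protects $Td$ numbers, although the product of training is a single model. One may hide the intermediate models [8], [9], or correlate the noise across rounds [7]. One may also split the model and expose only a public submodel, as Li *et al.* [1] propose. Each idea helps on particular problems. Together they suggest that the cost of privacy might depend only on the square root of the size of the release, whatever computation produced it.

We show that this is false, and we identify the correct law. We fix a training protocol and allow *any* private mechanism whose output could have come from that protocol under small perturbations. In the worst case, hiding the iterates and correlating the noise save at most logarithmic factors. Splitting helps only when the public submodel has fewer than about $\sqrt{Td}$ bits, and the cost is then linear in its size.

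### A. Related works

*1) Differentially Private Federated Learning.* Composition theorems are tight when all intermediate outputs are visible [4], [5]. Fingerprinting codes show that releasing $m$ answers requires error of order $\sqrt m$ [6]. These arguments inspect the released answers. Applied to a $k$-bit release, they give about $\sqrt k$, with no polynomial growth in $T$.

*2) Privacy Amplification with Hidden Iterates.* For smooth convex losses, hiding the iterates amplifies privacy [8], and on a bounded domain the privacy loss stops growing [9]. For nonconvex losses, [10], [11] give examples in which DP-SGD gains nothing from hiding. These are the closest earlier results. They concern independent Gaussian noise, and leave open whether another perturbation scheme does better.

*3) Model Splitting and Short Outputs.* The framework of [1] adds noise only to the public submodel. Privacy costs independent of the hidden dimension are known for convex personalization [12] and for bilevel problems with a strongly convex inner level [13]. The exponential mechanism releases $k$ bits at cost $O(k)$ [14]. For approximate DP, the matching lower bound uses $2^k$ score queries [15]. Our protocols force cost $k$ with about $k^2$ scalar queries.

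Our proof borrows several ideas. Its first step is the reconstruction attack of [16] in the Hadamard form of [17]. We build sparse graphs by Erdős's deletion method [18], with a spectral criterion like that for tree-indexed Markov chains [19]. From coarse geometry we take the cover of a tree by two families of bands [20], the obstruction given by large girth [21], and mod-2 homology covers [22].

### B. Contributions

- **A tight bound for all mechanisms.** Theorems 1 and 2 determine the worst-case perturbation for all $T\ge2$ and $k\le d$, up to logarithmic factors. To our knowledge, this is the first lower bound for a $d$-bit last iterate that grows like $\sqrt T$ and holds for every mechanism.
- **Compression of hardness.** We show that one extra round can shorten the output of a hard protocol while keeping it hard. Applied recursively, this stores the privacy cost of $Td$ answers in about $\sqrt{Td}$ bits.
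- **Averages of clipped updates.** Theorem 3 gives the same law under client-level DP when the memory of the PS is not restricted.

**Synopsis:** Table I lists the notation. Section II defines the problem, Section III constructs the hard protocols, and Section IV gives the privacy analysis. Section V concludes. Longer proofs are in the appendices.

**Table I: Notations**

| Notation | Description |
|---|---|
| $T,\ d$ | Number of rounds, dimension of an update |
| $b,\ k$ | Bits in the full state, bits in the public submodel |
| $s,\ \alpha$ | Sensitivity, norm of a perturbation |
| $n,\ N$ | Number of records, number of clients |
| $\lVert\cdot\rVert$ | Euclidean norm |
| $c_0,\ C_0$ | Small and large positive absolute constants |

## II. Preliminaries

### A. Preliminaries of FL

The clients jointly hold a dataset $D\in\mathcal Z^n$. Two datasets are neighbors if they differ in one record.

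**Definition 1.** A *$(T,d,b,k)$-protocol* $\mathcal A$ with sensitivity $s$ starts from a fixed state $w^0\in\{0,1\}^b$. Round $t=1,\dots,T$ has two steps.

(a) **Aggregation.** The clients' updates are combined into $g_t(w^{t-1},D)\in\mathbb R^d$. For every state $w$ and all neighbors $D,D'$, we require $\|g_t(w,D)-g_t(w,D')\|\le s$.

(b) **Model update.** The PS receives an answer $a^t\in\mathbb R^d$ and sets $w^t=U_t(w^{t-1},a^t)$, for a fixed rule $U_t$.

The first $k$ bits of $w^T$ form the *public submodel*. Nothing else is released.

An *$\alpha$-run* on $D$ is an execution with $\|a^t-g_t(w^{t-1},D)\|\le\alpha$ for all $t$. Let $\mathrm{Out}_\alpha(D)$ be the set of public submodels produced by such runs.

### B. Preliminaries of DP

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(D)\in O]\le e^\epsilon\,\mathbb P[\mathcal M(D')\in O]+\delta$ for all neighbors and all events $O$. Throughout, $0<\epsilon\le1$ and $0<\delta\le\epsilon/10$.

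Put $u=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. If $D$ and $D'$ differ in at most $u$ records, iterating the definition gives
$$\mathbb P[\mathcal M(D)\in O]\le e\,\mathbb P[\mathcal M(D')\in O]+\delta',\qquad \delta'=1.72\,\delta/\epsilon. \tag{1}$$

**Definition 2.** A mechanism $\mathcal M$ with values in $\{0,1\}^k$ is an *$\alpha$-implementation* of $\mathcal A$ if
$$\mathbb P[\mathcal M(D)\in\mathrm{Out}_\alpha(D)]\ge 9/10\quad\text{for every } D.$$
We write $\alpha^*(\mathcal A)$ for the infimum of those $\alpha$ for which an $(\epsilon,\delta)$-DP $\alpha$-implementation exists.

The mechanism sees all the data and the whole protocol, and has unlimited time and memory. It may correlate the noise, adapt it to the data, confine it to some coordinates, subsample, or rewind the protocol. We ask only that some $\alpha$-run explains its output.

### C. Random Walks Restricted to a Set

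All graphs are finite and simple and have no isolated vertices. For a vertex set $S$, let $P_S$ be the transition matrix of the simple random walk, restricted to $S$. It is nonnegative, and self-adjoint for the degree weights. Its operator norm is therefore
$$\rho(S)=\max_f\ \frac{2\sum_{xy\in E}f(x)f(y)}{\sum_x\deg(x)f(x)^2}, \tag{2}$$
where $f\ge0$ is nonzero and supported on $S$. We put $\rho(\emptyset)=0$.

**Lemma 1.** *Suppose the edges inside $S$ can be oriented so that every $x$ has out-degree at most $\theta\deg(x)$. Then $\rho(S)\le2\sqrt\theta$.*

*Proof:* For each edge $x\to y$, use $2f(x)f(y)\le\theta^{-1/2}f(x)^2+\theta^{1/2}f(y)^2$, and sum. ∎

## III. Construction of Hard Protocols

### A. Protocols on Graphs

We first let the input be a vertex $x$ of a graph, whose edges play the role of neighboring datasets. Appendix D converts such protocols into ordinary ones.

In each round of a *graph protocol*, the state selects a query $q:V\to\mathbb R^m$ with $m\le d$. Each coordinate of $q$ changes by at most 1 along an edge. An *$L$-run* on $x$ uses answers with $\|a-q(x)\|\le L\sqrt m$. The *cell* of an output $o$ is
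$$S_o(L)=\{x:\text{some $L$-run on $x$ outputs } o\}.$$
Reusing the same answers on a nearby input shows that
$$x\in S_o(L),\quad \operatorname{dist}(x,y)\le r\quad\Longrightarrow\quad y\in S_o(L+r). \tag{3}$$
The *oscillation* of a protocol is the largest difference between two values of one query coordinate.

**Definition 3.** Let $L$ be a positive integer.

- A graph protocol is *$L$-leaky* if $\rho(S_o(L))\le1/128$ for every $o$.
- It is *$L$-acyclic* if its graph is connected with minimum degree at least 16, its output has $500L$ bits, and every $S_o(L)$ induces a forest.

Both properties say that an output valid for one input is usually invalid for its neighbors. An acyclic protocol also has a short output.

### B. The Three Operations

*1) Reconstruction.* A single query of dimension $O(L^2)$ is already leaky.

**Lemma 2.** *If $2^{27}L^2\le d$, there is a one-round $13L$-leaky protocol with at most $2^{27}L^2$ state bits and oscillation at most $d$.*

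*Proof:* See Appendix A. ∎

*2) Compression.* We replace the graph by a sparse one in which the old cells become forests. Inside a forest, one more query finds a vertex within distance $O(L)$ of the input. A local name for that vertex needs only $O(L)$ bits.

**Lemma 3.** *Suppose $6000L\le d$, and there is a $13L$-leaky protocol with $T$ rounds, $b$ state bits and oscillation $\omega$. Then there is an $L$-acyclic protocol with $T+1$ rounds, $\max\{b,500L\}$ state bits and oscillation at most $\max\{\omega,24L\}$.*

*Moreover, for any given integer $R\ge1$, we can arrange that the edges of its graph carry labels in $\{1,\dots,2^{16}R\}$, such that every path with $j\le R$ edges has at least $j/2$ distinct labels.*

*Proof:* See Appendix B. ∎

*3) Repetition.* We subdivide the edges, which raises the tolerance but weakens the leakage. Running many copies in sequence restores the leakage. The copies share their working memory, and only their short outputs are kept.

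**Lemma 4.** *Suppose there is an $L$-acyclic protocol with $T$ rounds, $b$ state bits and oscillation $\omega$. Let $j\ge2$ be an integer and $B=6760j^2$. Then there is a $13jL$-leaky protocol with $BT$ rounds, $b+500LB$ state bits and oscillation at most $13j\omega$.*

*Proof:* See Appendix C. ∎

Repetition followed by compression turns one acyclic protocol into another. Allowing some slack, the parameters change as
$$(L,\ T,\ b)\ \longmapsto\ \big(jL,\ \ 2^{13}j^2T,\ \ b+2^{22}j^2L\big). \tag{4}$$
Thus the tolerance grows like the square root of the number of rounds.

## IV. Privacy Analysis

### A. Achievable Perturbation Levels

The upper bound combines two standard mechanisms.

**Theorem 1.** *Every $(T,d,b,k)$-protocol with sensitivity $s$ and $1\le k\le d$ satisfies*
$$\alpha^*(\mathcal A)\le \frac{C_0s}{\epsilon}\min\Big\{k,\ \sqrt{Td\ln(1/\delta)}\Big\}.$$

*Proof:* For each attainable output $o$, let $r_o(D)$ be the infimum of $\max_t\|a^t-g_t(w^{t-1},D)\|$ over the answer sequences that produce $o$. The answers determine the states, so $r_o$ has sensitivity $s$. Also $\min_or_o(D)=0$.

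Sample $o$ with probability proportional to $\exp(-\epsilon r_o(D)/(2s))$. This is $\epsilon$-DP [14]. With probability at least $9/10$, it gives $r_o(D)\le(2s/\epsilon)(k\ln2+\ln10)$.

For the second bound we may assume $T\le d$, since otherwise $k$ is the smaller term. Add independent $\mathcal N(0,\sigma^2I_d)$ noise in each round, with $\sigma=\Theta(s\sqrt{T\ln(1/\delta)}/\epsilon)$. This is $(\epsilon,\delta)$-DP [4]. With probability at least $9/10$, every noise vector has norm at most $\sigma(\sqrt d+\sqrt{2\ln(10T)})=O(\sigma\sqrt d)$. ∎

### B. Lower Bound for the Last Iterate

Define
$$\Lambda=\Big(\frac{\ln d}{\ln(2+d/T)}\Big)^{16}.$$
This factor is always at most polylogarithmic in $d$. It is at most the constant $\gamma^{-16}$ when $T\le d^{1-\gamma}$.

**Theorem 2.** *Let $T\ge2$ and $C_0\le k\le d$. There is a $(T,d,d,k)$-protocol $\mathcal A$ with sensitivity $s$, on $n\le C_0d^4/\epsilon$ records, such that*
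$$\alpha^*(\mathcal A)\ge\frac{c_0s}{\epsilon}\min\Big\{k,\ \frac{\sqrt{Td}}{\Lambda}\Big\}.$$

*Proof:* See Appendix D. ∎

The factor $\sqrt{\ln(1/\delta)}$ between the two theorems disappears under zero-concentrated DP (zCDP) [4].

**Corollary 1.** *Fix $\gamma>0$, and let $2\le T\le d^{1-\gamma}$ and $C_0\le k\le d$. Under $\tfrac12\epsilon^2$-zCDP, the supremum of $\alpha^*$ over $(T,d,d,k)$-protocols is*
$$\Theta_\gamma\Big(\frac s\epsilon\min\{k,\sqrt{Td}\}\Big).$$

*Proof:* Both mechanisms of Theorem 1 satisfy this guarantee, the Gaussian one with $\sigma=s\sqrt T/\epsilon$ [4].

Appendix D uses privacy only to show that changing $u$ records moves the output law by at most $3/5$ in total variation. Under zCDP, such a change has KL divergence at most $u^2\epsilon^2/2\le1/2$ [4]. Pinsker's inequality then bounds the total variation by $1/2$. ∎

**Remark 1.** (Impact of hiding the iterates) Take $k=d$ and $T\le d$. Releasing only the last model then needs, up to logarithms, as much perturbation as releasing all $T$ models. The proof cannot simply store the transcript in the model, because the state has $d$ bits and the transcript has $Td$ entries.

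**Remark 2.** (Impact of model splitting) Two rounds in dimension $d=O(k^2)$ already force $\alpha=\Omega(sk/\epsilon)$. Approximate DP then has no advantage over pure DP. This does not conflict with calibrating noise to a clipped public submodel as in [1], where the noise scales with the clipping radius. It shows that low sensitivity of the individual updates does not justify perturbations of size $s\sqrt k/\epsilon$.

**Remark 3.** (Additive updates) The lower bound also holds for the plain iteration $w\leftarrow w+\text{update}+\text{perturbation}$ in $\mathbb R^{2d}$, with $2T$ rounds and $k$ released coordinates. Let $\alpha$ be the level ruled out in Theorem 2. Write $w=(\mu,a)$, and read the state from the signs of $\mu$.

Odd rounds move $w$ to $(3\alpha\operatorname{sign}\mu,\ g_t(\operatorname{sign}\mu,D))$. Even rounds move it to $(3\alpha\,U_t(\operatorname{sign}\mu,a),\ 0)$, with bits written as $\pm1$. Perturbations of norm $\alpha$ preserve the signs, so every execution encodes an $\alpha$-run.

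### C. Lower Bound for Averages of Clipped Updates

Now each of $N$ clients holds one item $z_i$, and
$$g_t(w,D)=\frac1N\sum_{i=1}^N\phi_{t,i}(w,z_i),\qquad\|\phi_{t,i}\|\le\mathcal C. \tag{5}$$
The sensitivity is $s=2\mathcal C/N$.

**Theorem 3.** *Let $T\ge2$, $C_0\le k\le d$, $N\epsilon\ge C_0$ and $\delta\le1/N$. There is a protocol of the form (5), with $b=O(Td\ln(Td))$, such that*
$$\alpha^*(\mathcal A)\ge\frac{c_0\,\mathcal C}{N\epsilon}\min\big\{k,\ \sqrt{Td},\ \sqrt{N\epsilon}\big\}.$$

*Proof:* See Appendix E. ∎

When $N\epsilon\ge\min\{k^2,Td\}$, this matches Theorem 1 up to the factor $\sqrt{\ln(1/\delta)}$.

## V. Conclusions

Up to logarithms, the worst-case price of privately releasing a $k$-bit submodel after $T$ rounds is $(s/\epsilon)\min\{k,\sqrt{Td}\}$. Any larger gain from splitting, hiding or correlating noise must use structure beyond sensitivity, such as convexity.

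Our hard protocols use very large record alphabets and discontinuous rules, and we have not optimized the constants. They are not gradient methods for smooth losses, so they do not settle the optimal rate for private stationary points [23]. We have also not obtained $d$-bit states and updates of the form (5) simultaneously for large $T$.

## Appendix A: Proof of Lemma 2

Choose a power of two $m\in[2^{26}L^2,2^{27}L^2)$. Let $H$ be an $m\times m$ Hadamard matrix, so that its entries are $\pm1$ and $H^\top H=mI$. The graph is the hypercube $\{0,1\}^m$, and the query is $q(x)=Hx$. Each coordinate changes by 1 along an edge and has oscillation $m\le d$.

The output $o$ is obtained by rounding $H^{-1}a$ to the nearest point of $\{0,1\}^m$. In a $13L$-run, $\|H^{-1}a-x\|\le13L$. Hence $o$ and $x$ differ in at most $4(13L)^2=676L^2$ coordinates.

Orient the edges inside $S_o(13L)$ towards $o$. Every out-degree is at most $676L^2\le2^{-16}m$. Lemma 1 gives $\rho(S_o(13L))\le1/128$. ∎

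## Appendix B: Proof of Lemma 3

Let $Y$ be the graph of the leaky protocol.

**Step 1: a sparse graph above $Y$.** For a large integer $M$, make $M\deg(y)$ copies of each vertex $y$. Let $\nu$ be the total number of copies. For each edge $yy'$, join each copy of $y$ to each copy of $y'$ independently with probability
$$\frac{64}{M\deg(y)\deg(y')}.$$
Every copy has expected degree 64, so the expected number of edges is $32\nu$. Label the edges independently and uniformly from $\{1,\dots,2^{16}R\}$. We make three kinds of deletions.

(a) Delete one edge from each cycle that has length at most $50L$, or whose vertices all lie above a single cell $S_o(13L)$. Summing over closed walks in a set $S$, the expected number of $j$-cycles above $S$ is at most
$$64^j\operatorname{tr}(P_S^j)\le|V(Y)|\,(64\rho(S))^j.$$
For a cell, $64\rho(S)\le1/2$, so the sum over $j$ converges. For the short cycles, take $S=V(Y)$. The expected number of deletions is thus bounded independently of $M$.

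(b) Delete each edge with an endpoint of degree above 1024. Given an edge, the number of other edges at either endpoint has mean at most 64. By Markov's inequality, the edge is deleted with probability at most $1/8$. This costs at most $4\nu$ edges in expectation.

(c) Delete one edge from each path with $j\le R$ edges and fewer than $j/2$ labels. On such a path, more than $j/2$ positions repeat an earlier label. This has probability at most $2^j(2^{-16})^{j/2}=128^{-j}$. The expected number of paths with $j$ edges is at most $64^j\nu$, so this costs at most $\nu$ edges in expectation.

For large $M$, some outcome retains more than $16\nu$ edges. Repeatedly remove vertices of degree below 16. Some edges survive, and we let $X$ be a connected component of what remains.

The graph $X$ has degrees in $[16,1024]$, girth above $50L$, and the required labels. Its edges project to edges of $Y$, so the old protocol can be run on $X$. For each old output $o$, the set $F_o$ of vertices above $S_o(13L)$ induces a forest in $X$.

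**Step 2: local names.** Put $W=12L$. Greedily color $X$ so that distinct vertices within distance $4W+1$ get different colors $\chi(\cdot)$. This needs at most $1024^{4W+2}\le2^{500L}$ colors.

Let $m=3000L$. Assign codewords $\psi(\kappa)\in\{\pm1\}^m$ to the colors, with $\langle\psi(\kappa),\psi(\kappa')\rangle\le m/2$ for $\kappa\ne\kappa'$. A greedy choice succeeds, because by Hoeffding's inequality each codeword excludes at most a fraction $e^{-m/8}<2^{-500L}$ of the cube.

**Step 3: the extra query.** Fix the old output $o$, and root each tree of $F_o$. Let $h(x)$ be the depth of $x\in F_o$. For $i\in\{0,1\}$, put $Z_i=2W\mathbb Z+iW$.

Let $v_i(x)$ be the nearest ancestor of $x$, possibly $x$ itself, whose depth lies in $Z_i$. If there is none, let it be the root. In both cases $\operatorname{dist}(x,v_i(x))\le2W$. Define
$$\tau_i(x)=\min\big\{\operatorname{dist}(h(x),Z_i),\ \operatorname{dist}_X(x,V(X)\setminus F_o)\big\}$$
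on $F_o$, and $\tau_i=0$ elsewhere. The query has dimension $2m\le d$ and consists of the two blocks
$$q_i(x)=\tau_i(x)\,\psi\big(\chi(v_i(x))\big),\qquad i=0,1,$$
with $q_i=0$ outside $F_o$.

Along any edge, $\tau_i$ changes by at most 1. Moreover, either both endpoints have the same $v_i$, or $\tau_i$ vanishes at one of them. So each query coordinate changes by at most 1. Its oscillation is at most $2W=24L$.

Given the answer $(a_0,a_1)$, the PS chooses the pair $(i,\kappa)$ that maximizes $\langle a_i,\psi(\kappa)\rangle/m$. It outputs $\kappa$ and erases the rest of its state.

**Step 4: the new cells.** Consider an $L$-run on $x$. By (3), the ball of radius $W$ around $x$ lies in $F_o$. Hence $\tau_0(x)+\tau_1(x)=W$, and $\tau=\max_i\tau_i(x)\ge6L$.

The error in the answer changes each score by at most $\sqrt2L$. So some pair scores at least $\tau-\sqrt2L$. Any pair with $\kappa\ne\chi(v_i(x))$ scores at most $\tau/2+\sqrt2L$, which is smaller. The output is therefore the color of a vertex within distance $2W$ of $x$.

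It follows that the new cell of $\kappa$ lies in the union of the balls of radius $2W$ around the vertices of color $\kappa$. These balls are disjoint, and no edge joins two of them. Each induces a tree, because the girth exceeds $4W+1$. So the new cell induces a forest. ∎

## Appendix C: Proof of Lemma 4

Let $G$ be the given graph and $\ell=13j$. Form $G'$ by replacing each edge with a path of $\ell$ edges. Interpolate each query linearly along these paths and multiply it by $\ell$. The PS divides each answer by $\ell$ and then applies the old rule. This is a graph protocol on $G'$ with oscillation at most $\ell\omega$.

Let $S'$ be the cell of $o$ at tolerance $\ell L$. The original vertices in $S'$ are exactly those of $S_o(L)$. We claim that
$$\rho(S')\le1-\frac1{8\ell^2}. \tag{C.1}$$

Let $f\ge0$ be supported on $S'$. For $e=xy\in E(G)$, let $\mathcal E_e$ be the sum of the squared increments of $f$ along the path that replaces $e$. Put $\mathcal E=\sum_e\mathcal E_e$. By Cauchy–Schwarz, $(f(x)-f(y))^2\le\ell\mathcal E_e$.

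Orient the forest $S_o(L)$ towards roots. Lemma 1 with $\theta=1/16$ gives $\rho(S_o(L))\le1/2$ in $G$. Therefore
$$\sum_{xy\in E(G)}\big(f(x)^2+f(y)^2\big)\le2\sum_{xy\in E(G)}\big(f(x)-f(y)\big)^2\le2\ell\mathcal E.$$

Every vertex $v$ on the path for $e=xy$ satisfies $f(v)^2\le2f(x)^2+2\ell\mathcal E_e$, and likewise with $y$. Averaging these two bounds and summing over the edges of $G'$,
$$\sum_v\deg_{G'}(v)f(v)^2\le\sum_{e=xy}2\ell\big(f(x)^2+f(y)^2+2\ell\mathcal E_e\big)\le8\ell^2\mathcal E.$$
The denominator of (2) exceeds its numerator by exactly $\mathcal E$, so (C.1) follows.

Now take $B=40\ell^2=6760j^2$. The new inputs are $B$-tuples of vertices of $G'$. Two tuples are adjacent if they are adjacent in every coordinate. Run the protocol on the coordinates one after another, reusing the working memory and keeping the $B$ outputs.

Each query reads one coordinate of the tuple, so it still changes by at most 1 along an edge. Each cell is a product of cells, and its restricted transition matrix is the corresponding tensor product. Its norm is at most $(1-1/(8\ell^2))^B\le e^{-5}<1/128$. ∎

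## Appendix D: Proof of Theorem 2

**Step 1: parameters.** Let $d_0=4^{p_*}$ be the largest power of four not exceeding $2^{-28}d$. Let $L$ be the largest power of two not exceeding
$$\min\Big\{\frac k{500},\ \ \frac{d_0}4,\ \ \max\big\{\sqrt{d_0},\ 2^{-38}\sqrt{Td}/\Lambda\big\}\Big\}.$$
Since $C_0\le k\le d$ and $d_0>2^{-30}d$, we have $L\ge1$ and $L=\Omega(\min\{k,\sqrt{Td}/\Lambda\})$.

We build an $L$-acyclic protocol with at most $T$ rounds, at most $d$ state bits, and oscillation at most $R=d^4$. If $L\le\sqrt{d_0}$, Lemmas 2 and 3 do this in two rounds.

Otherwise write $L=d_02^{-p_0}$, where $2\le p_0<p_*$. Set $p_{i+1}=\min\{\lfloor3p_i/2\rfloor,p_*\}$ until $p_h=p_*$, and put $L_i=d_02^{-p_i}$. Start from the two-round protocol at $L_h=\sqrt{d_0}$. For $i=h-1,\dots,0$, apply (4) with $j_i=2^{p_{i+1}-p_i}\ge2$. The condition $6000L_i\le d$ holds throughout.

*Memory.* We have $j_i^2L_{i+1}=d_02^{p_{i+1}-2p_i}\le d_02^{-p_i/2}$. The $p_i$ are distinct integers, each at least 2, so these terms sum to at most $2d_0$. The state has at most $2^{27}d_0+2^{23}d_0\le d$ bits.

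*Oscillation.* Since $13j_i\le j_i^5$ and $\prod_ij_i=L/\sqrt{d_0}\le\sqrt d$, the oscillation is at most $d\cdot d^{5/2}\le R$.

*Rounds.* In the present case $L\le2^{-38}\sqrt{Td}/\Lambda$, and $\Lambda\ge1$. Hence
$$p_0\ge\max\big\{2,\ \tfrac12\log_2(d/T)\big\}\ge\tfrac14\log_2(2+d/T).$$
As $p_*\le\frac12\log_2d$, this gives $p_*/p_0\le2\Lambda^{1/16}$. Since $\lfloor3p/2\rfloor\ge4p/3$ for integers $p\ge2$, we have $h\le1+\log_{4/3}(p_*/p_0)$. Thus
$$2^{13h}\le2^{13}(p_*/p_0)^{32}\le2^{45}\Lambda^2.$$
The number of rounds is at most $2\cdot2^{13h}L^2/d_0\le2^{76}\Lambda^2L^2/d\le T$.

**Step 2: from vertices to datasets.** Let $X=(V,E)$ be the final graph, labeled as in Lemma 3. Let $E_i$ be the set of edges with label $i$, and fix a vertex $x_0$.

For $x\in V$, let $\mathcal F_x$ be the family of edge sets $A\subseteq E$ whose odd-degree vertices form the set $\{x\}\triangle\{x_0\}$. This family is nonempty because $X$ is connected. A record is a subset of $E$. The dataset $D_A$ consists of $u$ copies of $A\cap E_i$ for each label $i$, so $n=2^{16}Ru$.

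Let $A\in\mathcal F_x$ and $A'\in\mathcal F_y$ with $x\ne y$. The odd-degree vertices of $A\triangle A'$ are exactly $x$ and $y$, so this set contains a path between them. Apply the label property to the first $\min\{\operatorname{dist}(x,y),R\}$ edges of that path. Writing $\operatorname{Ham}$ for the number of differing records, we get
$$\operatorname{Ham}(D_A,D_{A'})\ge\frac u2\min\{\operatorname{dist}(x,y),R\}\ge\frac u2\,|q^{(r)}(x)-q^{(r)}(y)| \tag{D.1}$$
for every query coordinate $q^{(r)}$.

For a query $q$ of dimension $m$, define an update on all datasets by McShane's extension formula
$$g^{(r)}(D)=\frac s{\sqrt m}\ \min_{x\in V,\ A\in\mathcal F_x}\Big\{\frac u2q^{(r)}(x)+\operatorname{Ham}(D,D_A)\Big\}.$$
Each coordinate has sensitivity $s/\sqrt m$, so $g$ has sensitivity $s$. By (D.1),
$$g(D_A)=\frac{su}{2\sqrt m}\,q(x)\qquad\text{for }A\in\mathcal F_x.$$

The PS undoes this scaling and applies the old rule. Pad the protocol with idle rounds and zeros to obtain a $(T,d,d,k)$-protocol $\mathcal A$. For $\alpha=suL/2$, every $\alpha$-run on $D_A$ with $A\in\mathcal F_x$ gives an $L$-run on $x$.

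**Step 3: no private implementation exists.** Suppose that $\mathcal M$ is an $(\epsilon,\delta)$-DP $\alpha$-implementation. Let $\pi_x$ be the law of $\mathcal M(D_A)$ for uniform $A\in\mathcal F_x$. It puts mass at least $9/10$ on the outputs $o$ with $x\in S_o(L)$.

For an edge $e=xy$, the map $A\mapsto A\triangle\{e\}$ is a bijection from $\mathcal F_x$ to $\mathcal F_y$, and it changes $u$ records. Apply (1) to an event, and in the opposite direction to its complement. This gives
$$\operatorname{TV}(\pi_x,\pi_y)\le\frac{e-1+2\delta'}{e+1}\le\frac35.$$
Consequently, for every edge $xy$,
$$\sum_{o:\ x,y\in S_o(L)}\min\{\pi_x(o),\pi_y(o)\}\ \ge\ 1-\frac35-\frac2{10}=\frac15. \tag{D.2}$$

Sum (D.2) over all edges. For a fixed $o$, the contributing edges form a forest. Root it, and charge each edge to its child endpoint. The contribution of $o$ is then at most $\sum_x\pi_x(o)$. Summing over $o$ gives $|E|/5\le|V|$.

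But the minimum degree is at least 16, so $|V|\le|E|/8$. This is a contradiction. Hence $\alpha^*(\mathcal A)\ge suL/2\ge sL/(4\epsilon)$. ∎

## Appendix E: Proof of Theorem 3

Let $L$ be the largest power of two with
$$33L\le k,\qquad 32L^2\le(T-1)d/2,\qquad 32uL^2\le N.$$
Put $m=32L^2$ and $\alpha=u\mathcal CL/N$. It suffices to rule out a private $\alpha$-implementation.

The hard datasets encode $x\in\{\pm1\}^m$. Each sign $x_i$ is held by $u$ designated clients, and all other clients send zero. Split the positions into $L$ groups of size $32L$.

**Reconstruction.** Let $H$ be an $m\times m$ Hadamard matrix. Let $m'$ be the largest power of two not exceeding $\min\{m,d\}$. Divide the rows of $H$ into $m/m'\le T-1$ blocks, and use one block per round. A client holding $x_i$ sends $\mathcal Cx_i/\sqrt{m'}$ times column $i$ of the block.

The PS rescales the answers, clips them to $[-m,m]$, and stores them rounded to integers. In an $\alpha$-run, the stored vector $a$ satisfies $\|a-Hx\|\le(L+\frac12)\sqrt m$. So $\hat x=\operatorname{sign}(H^{-1}a)$ has at most $(L+\frac12)^2\le2.25L^2$ errors.

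**Verification.** In the last round, a client with $x_i\ne\hat x_i$ sends $\mathcal C$ times the basis vector indexed by its group. The others send zero. The PS thus learns the number of errors in each group to within $L$.

It releases the index of a group with the smallest reported count, together with the signs of $\hat x$ in that group. This takes at most $33L$ bits. Some group has at most $2.25L$ errors, so the released group has at most $4.25L$.

**Privacy.** Suppose that $\mathcal M$ is a private $\alpha$-implementation, and let $x$ be uniform. Let $A_i$ be the probability that $\mathcal M$ releases position $i$ correctly, and $B_i$ the probability that it releases it incorrectly. Then
$$\sum_i(A_i+B_i)=32L,\qquad\sum_iB_i\le4.25L+\frac{32L}{10}=7.45L.$$

Flipping $x_i$ changes $u$ clients, so (1) gives $A_i\le eB_i+\delta'$. Since $\delta\le1/N$ and $N\epsilon\ge16L^2$, we have $m\delta'\le3.44$. Summing over $i$,
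$$32L\le(1+e)\cdot7.45L+3.44<32L,$$
which is a contradiction. ∎
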